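# The Entropy-Distortion Trade-off in Clustering

Claude

*Autonomous unpublished manuscript*

## Abstract

A clustering compresses data, and the number of bits it spends per point is the entropy of its cluster sizes. Minimizing distortion under a bound on this entropy is *entropy-constrained vector quantization*, the variable-rate counterpart of $k$-means. Constant-factor approximations for $k$-means have long been known, but the standard methods for the entropy-constrained problem guarantee only a local optimum. We give a deterministic polynomial-time algorithm that respects the entropy bound exactly and approximates the distortion within a constant factor, in every metric space. It approximates the whole Pareto front, including the parts that no Lagrange multiplier reaches, and it works for every sum of a concave function of the cluster sizes. No approximation scheme exists unless P = NP. We also determine the cost of the opposite requirement: if the distortion bound must hold exactly, an excess of $\log_2 e+\varepsilon$ bits is achievable in polynomial time, and an excess of $\log_2 e-\varepsilon$ bits is NP-hard to achieve.

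## 1 Introduction

Clustering replaces each data point by a representative, and so trades accuracy for brevity. If cluster labels have fixed length, brevity is measured by the number of clusters, and we obtain $k$-means or $k$-median. If frequent labels may be shorter, it is measured by the entropy of the labels. Chou, Lookabaugh and Gray [10] gave the standard algorithm for this second problem, entropy-constrained vector quantization (ECVQ), in 1989. The same trade-off is optimized in learned compression [2], and close relatives arise in the deterministic information bottleneck [23] and in hard-assignment Gaussian mixtures [6]. The standard algorithm descends to a local optimum of a weighted sum of entropy and distortion. To our knowledge, it has remained open whether ECVQ has a polynomial-time constant-factor approximation, as $k$-means does [18].

Optimizing the weighted sum, even exactly, would not answer this question. Place $n/2$ points at each of two sites at distance 1, and set the budget just below one bit. The optimum moves a single point and pays 1. However, the entropy is strictly concave in the number of points moved. A minimizer of a weighted sum therefore moves either no points, violating the budget, or $n/2$ points. We answer the question by treating the constraint directly.

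### 1.1 Our contributions

Our main result is a deterministic polynomial-time algorithm that outputs a list of clusterings with the following property (Theorem 3.4). For every clustering of the data, some member of the list has **no larger entropy** and **at most a constant times the distortion**. The constant is 30 for distances, 250 for squared distances, and $6(6p)^p$ for $p$-th powers. We assume nothing about the dimension, the number of clusters, or their separation. Entropy may be replaced by any sum of a concave function of the cluster sizes, and the number of clusters may be bounded at the same time (Theorem 3.5).

The loss in distortion cannot be reduced to $1+\varepsilon$ unless P = NP (Theorem 3.6). It can be removed by spending extra bits, and we determine how many. For an arbitrary distortion matrix, $\log_2 e+\varepsilon\approx1.44+\varepsilon$ extra bits suffice (Theorem 3.7). The constant $\log_2 e$ is optimal even in metric spaces, by a hardness result of Cardinal, Fiorini and Joret [7].

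### 1.2 Related work

Global guarantees for entropy-constrained design are known mainly in one dimension or for few clusters. Muresan and Effros [20] optimize the weighted sum for scalar quantizers, and Ben Basat et al. [4] give dynamic programs for stochastic scalar quantization. Effros and Schulman [12] approximate fixed-rate vector quantizers. Blömer, Brauer and Bujna [6] approximate the hard-assignment Gaussian likelihood, which contains an entropy term, on restricted instances and in time exponential in the number $k$ of clusters.

The closest guarantee to ours is due to Hakim et al. [16]. For any function of the cluster counts, they approximate the Pareto front with a constant loss in cost and no loss in the second objective, in time $n^{O(k)}$. This covers entropy, but even a constant entropy budget permits $\Omega(n/\log n)$ clusters. Our running time has no exponential dependence on $k$.

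The trade-off curve is non-convex already for a uniform scalar source [14]. Tan, Tegmark and Chuang [24] stress this difficulty for the deterministic information bottleneck and search for the front heuristically. Minimum entropy set cover, the case in which each assignment is either free or forbidden, has additive approximation threshold $\log_2e$ [7]. For average distortion, Flamich et al. [13] locate the optimal entropy within $\log_2e+1$ bits of a variational quantity. Facility location with concave costs has constant-factor approximations for the *sum* of the two costs [15]. Exact budgets are handled in knapsack median and in clustering with outliers [19], where the budget does not depend on the individual cluster sizes.

Our proofs use several known tools:

- the representation of a concave cost as a minimum of affine costs, as in concave facility location [15];
- the primal-dual method of Jain and Vazirani [18], with penalties [8] and with pruning that favors large clusters [3, 9];
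- the capture and permutation argument of Arya et al. [1];
- a multiplier update in the style of Dinkelbach [11];
- the routing argument of Bera et al. [5], in the form used in [16].

The new step is to keep a local search on the *infeasible* side of the budget. We prove that whenever the search is stuck there, a cheap feasible solution can be recovered.

## 2 Preliminaries

Let $X$ be a set of $n\ge2$ data points and $F$ a finite set of candidate centers. Let $d$ be a metric on $X\cup F$, where distinct points may be at distance zero. Fix an integer $p\ge1$. The input lists the numbers $d^p(v,c)$, scaled to be integers.

**Clusterings.** A clustering $\mathcal C$ is a partition of $X$ into nonempty clusters, with a center $c_C\in F$ for each cluster $C$. Two clusters may share a center. Its distortion and entropy are
$$\mathrm{cost}(\mathcal C)=\sum_{C\in\mathcal C}\sum_{v\in C}d^p(v,c_C),\qquad H(\mathcal C)=\sum_{C\in\mathcal C}\frac{|C|}{n}\ln\frac{n}{|C|}.$$
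From now on entropy is measured in nats. One nat is $\log_2e$ bits.

**Definition 2.1 (Concave rate objectives).** A concave rate objective is given by a table $g:\{0,\dots,n\}\to\mathbb Q$ with $g(0)=0$ and nonincreasing increments. Its value is $\mathrm{rate}(\mathcal C)=\sum_{C\in\mathcal C}g(|C|)$.

Entropy corresponds to $g(s)=s\ln(n/s)$. Appendix B shows that this table can be made rational without loss, and gives other examples.

**Pareto front.** We use the approximate Pareto sets of [21], with a separate factor for each objective as in [16].

**Definition 2.2.** A list of clusterings is a $(\Gamma,1)$-approximation of the Pareto front if, for every clustering $\mathcal A$, it contains some $\mathcal C$ with $\mathrm{cost}(\mathcal C)\le\Gamma\,\mathrm{cost}(\mathcal A)$ and $\mathrm{rate}(\mathcal C)\le\mathrm{rate}(\mathcal A)$.

**Codes.** For $1\le t\le n$, define the *price* $b_t=g(t)-g(t-1)$ and the *charge* $a_t=g(t)-tb_t$. Prices are nonincreasing in $t$. Charges are nonnegative and nondecreasing, because $a_1=0$ and $a_{t+1}-a_t=t(b_t-b_{t+1})$. By concavity,
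$$g(s)\le a_t+b_ts\quad(0\le s\le n),\qquad\text{with equality for }s=t.\tag{1}$$

**Definition 2.3 (Codes).** A *codeword* is a pair $i=(c,t)$ of a center $c\in F$ and a size label $1\le t\le n$. We write $a_i=a_t$, $b_i=b_t$ and $d(v,i)=d(v,c)$. A *codebook* is a finite list of codewords, and $+$ denotes concatenation. A *code* $\psi$ is a codebook $O$ together with an assignment $\psi:X\to O$. For $\lambda>0$, put
$$r(\psi)=\sum_{i\in O}a_i+\sum_vb_{\psi(v)},\qquad \mathrm{cost}(\psi)=\sum_vd^p(v,\psi(v)),\qquad L_\lambda(\psi)=r(\psi)+\lambda\,\mathrm{cost}(\psi).$$

A codeword may receive any number of points, whatever its label. By (1), the clustering induced by $\psi$ has the same cost and has rate at most $r(\psi)$. Conversely, we regard a clustering as the code with one codeword $i_C=(c_C,|C|)$ per cluster. For this code $r$ equals the rate.

## 3 Algorithms for Approximating the Pareto Front

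Appendix A proves every result of this section in full.

### 3.1 A Local Search Algorithm for One Point of the Front

In this subsection $g$ is scaled to be integer-valued. We are given an integer $R$ and a rational $D>0$. Call $(R,D)$ *achievable* if some clustering has rate at most $R$ and cost at most $D$. We rescale distances so that $D=1$.

Set $\kappa=5.1$ for $p=1$, $\kappa=6.15$ for $p=2$, and $\kappa=6p$ for $p\ge3$. Define
$$K=\kappa^p,\qquad M=(\kappa+2)^p,\qquad \gamma=2K-M-3^p,\qquad Q=3K+2M.$$
In all cases $\gamma>0$. It equals $0.1$ for $p=1$ and $0.2225$ for $p=2$. For $p\ge3$ we have $M\le e^{1/3}K$ and $3^p\le K/2$.

The algorithm has two subroutines. The first adds many codewords at once. For a codebook $O$ and $0\le t\le n$, a *$t$-extension* of $O$ is a code with codebook $O+S$, where all labels in $S$ are at most $t$. In particular, $S$ is empty if $t=0$. The extension is *short* if points assigned to $O$ are within distance $\kappa+2$ of their codewords, and points assigned to $S$ are within distance 1. We write $\mathrm{new}(\cdot)$ for the cost of the points assigned to $S$.

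**Lemma 3.1.** There is a polynomial-time procedure $\mathrm{Extend}(O,t,\lambda)$ that either correctly reports that $O$ has no short $t$-extension, or returns a $t$-extension $\psi$ with two properties. Every point is within distance $\kappa+2$ of its codeword, and for every short $t$-extension $\psi^*$ of $O$,
$$L_\lambda(\psi)\le L_\lambda(\psi^*)+(3^p-1)\lambda\,\mathrm{new}(\psi^*).$$

The second subroutine adopts part of an extension. Let $\psi$ have codebook $O+N$, and let $O^+$ be a codebook containing $O$. A *hybrid* of $O^+$ and $\psi$ is a code with codebook $O^++N'$, for some $N'\subseteq N$, that assigns each point $v$ either to a codeword of $O^+$ or to $\psi(v)$.

**Lemma 3.2.** There is a polynomial-time procedure $\mathrm{Hybrid}(O^+,\psi)$ that returns a hybrid with $r\le R$ and cost at most $Q+0.1$, or returns nothing. It returns a hybrid whenever some hybrid has $r\le R$ and cost at most $Q$.

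A *base* of a clustering is a codebook obtained from its own by deleting at most one codeword and adding at most one.

---

**Algorithm 1: Local Search under a Rate Budget**

1. Let $\mathcal B$ assign each point to its nearest center. If $\mathrm{cost}(\mathcal B)>1$, **fail**.
2. **While** $\mathrm{rate}(\mathcal B)>R$:
   - (a) Set $\lambda=\dfrac{\mathrm{rate}(\mathcal B)-R}{K-\mathrm{cost}(\mathcal B)}$.
   - (b) Run $\mathrm{Extend}(O,t,\lambda)$ for every base $O$ of $\mathcal B$ and every $0\le t\le n$.
   - (c) For each code $\psi$ so obtained, run $\mathrm{Hybrid}(O,\psi)$. If $t\ge1$, also run $\mathrm{Hybrid}(O+(c,t),\psi)$ for every $c\in F$. If any call returns a code, **return** its clustering.
   - (d) If some $\psi$ from (b) has $r(\psi)>R$ and $L_\lambda(\psi)\le R+\lambda\left(K-\frac{\gamma}{3n}\right)$, replace $\mathcal B$ by its clustering. Otherwise **fail**.
3. **Return** $\mathcal B$.

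---

**Theorem 3.3.** Algorithm 1 runs in polynomial time. Any clustering it returns has rate at most $R$ and cost at most $(Q+0.1)D$. If $(R,D)$ is achievable, it does not fail.

**Proof Sketch:** In the cost-rate plane, the line through $\mathcal B$ and the point $(K,R)$ has slope $-\lambda$. Step (d) moves below this line while keeping $r>R$. Hence the cost stays below $K$ and $\lambda$ decreases geometrically. Comparison with a clustering that achieves $(R,D)$ shows that step (b) always finds a code $\psi$ below the line. The difficult case is that $\psi$ meets the budget at an enormous cost. Such a code saves so much rate that a small part of it is enough. Concavity provides a cheap code to combine with that part, and step (c) finds the combination.

### 3.2 Approximating the Entire Pareto Front

Let $\Gamma_1=30$, $\Gamma_2=250$, and $\Gamma_p=6(6p)^p$ for $p\ge3$.

**Theorem 3.4.** For every concave rate objective, and for the entropy $H$, a $(\Gamma_p,1)$-approximation of the Pareto front can be computed in deterministic polynomial time. In particular, given a rational $P\ge1$, we can find a clustering with $H\le\ln P$ whose cost is at most $\Gamma_p$ times the minimum under this constraint.

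**Proof Sketch:** Try geometrically spaced values of $D$, and for each one run a binary search on $R$.

The parameter $P$ is the effective number of clusters and plays the role of $k$. The actual number of clusters can be bounded as well.

**Theorem 3.5.** Suppose we are given a set $T\subseteq F$ of at most $k$ centers that minimizes $\sum_vd^p(v,T)$ within a factor $\alpha$. Then Theorem 3.4 holds among clusterings with at most $k$ clusters, with $\Gamma_p$ replaced by $(2\Gamma_p^{1/p}+\alpha^{1/p})^p$.

**Proof Sketch:** Move each cluster to the nearest center of $T$. Merging clusters does not increase the rate.

### 3.3 Intractability

An exact guarantee on either objective forces a loss in the other.

**Theorem 3.6.** For every $p$, the following hold in general metric spaces.

(a) There is a constant $\Gamma>1$ such that it is NP-hard to approximate, within a factor $\Gamma$, the minimum cost subject to $H\le\ln P$.

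(b) For every $\varepsilon>0$, it is NP-hard to find a clustering of cost at most $D$ whose entropy is within $1-\varepsilon$ nats of the minimum under this constraint.

**Proof Sketch:** For (a) we reduce from bounded-degree three-dimensional matching. Balls grow at most exponentially, so any entropy saved by oversized clusters is paid for proportionally in cost. Part (b) follows directly from [7].

### 3.4 An Optimal Algorithm with No Loss in Distortion

Part (b) is tight, and the matching algorithm does not need the triangle inequality.

**Theorem 3.7.** Fix $\varepsilon>0$, and let the distortions $d^p(v,c)$ be arbitrary nonnegative integers. Given an integer $D$ such that some clustering has cost at most $D$, we can find in deterministic polynomial time a clustering $\mathcal C$ with
$$\mathrm{cost}(\mathcal C)\le D,\qquad H(\mathcal C)\le\min\{H(\mathcal A):\mathrm{cost}(\mathcal A)\le D\}+1+\varepsilon .$$

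**Proof Sketch:** For entropy, the charges of a clustering sum to at most $n$. An allowance of one nat therefore lets the local search analysis dispense with deletions. After guessing the large optimal clusters, each step adds a charge of at most $\varepsilon n$, so the last step can be taken partially.

**Remark 3.8 (Euclidean space).** Consider squared error for rational points in Euclidean space of any dimension, with unrestricted centers. As a center for a cluster, the average of $q$ independent uniform samples from it has expected cost $1+1/q$ times that of its mean [17]. Take $F$ to be the set of all averages of $q$ data points, for a constant $q$. Theorem 3.4 then gives ratio $250(1+1/q)$ with no loss in entropy. Theorem 3.7 gives ratio $1+1/q$ with $1+\varepsilon$ extra nats.

## 4 Discussion

Variable-rate quantizer design, like fixed-rate design, has a constant-factor approximation at the exact rate. Our constants and running times are not optimized, and we have not evaluated the algorithms experimentally. The best possible ratio remains open. Theorem 3.6(a) concerns general metrics and does not exclude an approximation scheme for squared Euclidean error.

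We treat empirical distributions: all points have equal weight, and coincident points may go to different clusters. Indivisible points with arbitrary weights would need a replacement for the permutation in the proof of Theorem 3.3. Another question is whether several concave budgets can be met at once, beyond the case in Theorem 3.5.

## A Complete Proofs

We repeatedly use the following fact. On the nonempty intersection of a cube $[0,1]^m$ with one halfspace, an affine function attains its minimum at a vertex, and every vertex has at most one fractional coordinate.

### Proof of Lemma 3.1

Call the codewords with label at most $t$ *candidates*. For a point $v$ and a candidate $i$, define
$$h_v=\min\{b_j+\lambda d^p(v,j):j\in O,\ d(v,j)\le\kappa+2\},\qquad w_{iv}=\begin{cases}b_i+3^p\lambda d^p(v,i)&\text{if }d(v,i)\le1,\\ \infty&\text{otherwise,}\end{cases}$$
where $\min\emptyset=\infty$. If all these values are infinite for some $v$, no short extension exists, and we report this.

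Otherwise, raise variables $y_v$ at a common speed, starting from $b_n-1$. A candidate $i$ is *paid* once $\sum_v(y_v-w_{iv})^+=a_i$. Freeze $y_v$ as soon as $y_v=h_v$, or $y_v\ge w_{iv}$ for some paid $i$. In the latter case, call $i$ the *witness* of $v$. All variables freeze after polynomially many events. The sum for a paid candidate stops growing, so at the end
$$y_v\le h_v\ \text{ for all }v,\qquad\sum_v(y_v-w_{iv})^+\le a_i\ \text{ for all candidates }i.$$
Summing these inequalities over the assignments of a short extension $\psi^*$ gives
$$\sum_{j\in O}a_j+\sum_vy_v\le L_\lambda(\psi^*)+(3^p-1)\lambda\,\mathrm{new}(\psi^*).\tag{2}$$

Let $Z_i=\{v:y_v>w_{iv}\}$. If $i$ is the witness of $v$, then $y_{v'}\le y_v$ for every $v'\in Z_i$. Indeed, $i$ is paid by time $y_v$, so $y_{v'}\le\max(y_v,w_{iv'})$, while $y_{v'}>w_{iv'}$.

Scan the paid candidates in order of nondecreasing price. Keep $i$ if $Z_i$ is disjoint from the sets of the candidates already kept, and let $N$ be the list of those kept. The code $\psi$ has codebook $O+N$. For each $i\in N$, assign $Z_i$ to $i$. These points are within distance 1 of $i$, and
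$$a_i+\sum_{v\in Z_i}\big(b_i+\lambda d^p(v,i)\big)\le a_i+\sum_{v\in Z_i}w_{iv}=\sum_{v\in Z_i}y_v .$$

We now assign each remaining point $v$ to a codeword $j$ with $d(v,j)\le\kappa+2$ and $b_j+\lambda d^p(v,j)\le y_v$. If $y_v=h_v$, take the codeword that defines $h_v$. Otherwise $v$ has a witness $i$, and if $i\in N$ we take $j=i$. If $i\notin N$, there are $j\in N$ with $b_j\le b_i$ and a point $v'\in Z_i\cap Z_j$. Let $\delta$ be the largest of $d(v,i)$, $d(v',i)$ and $d(v',j)$. Then $\delta\le1$. Since $y_{v'}\le y_v$ and $b_j\le b_i$, we also have $3^p\lambda\delta^p\le y_v-b_j$. The triangle inequality gives $d(v,j)\le3\delta\le\kappa+2$, so $j$ has both properties.

Thus $L_\lambda(\psi)$ is at most the left side of (2). ∎

### Proof of Lemma 3.2

Round each $d^p(v,c)$ down to a multiple of $1/(10n)$. There are $O(n)$ possible rounded totals up to $Q$. Group the points by their codeword in $\psi$. The choices that a hybrid makes in different groups are independent.

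For the group of codeword $i$, process the points one at a time, and tabulate the least sum of prices for each rounded total. If $i\in N$, do this twice: once with $i$ unavailable, and once with $i$ available and $a_i$ added. Then take the entrywise minimum. Combine the groups by the same recursion, and add the charges of $O^+$.

This finds a hybrid of least $r$ among those with rounded cost at most $Q$, if there is one. Return it if $r\le R$. Rounding lowers the cost of any code by at most $0.1$, which proves both claims. ∎

### Proof of Theorem 3.3

**Cost and running time.** Initially $\mathrm{cost}(\mathcal B)\le1<K$. A code $\psi$ accepted in step (d) satisfies
$$0<r(\psi)-R\le\lambda\Big(K-\mathrm{cost}(\psi)-\frac\gamma{3n}\Big).$$
Hence $\mathrm{cost}(\mathcal B)<K$ throughout. If the loop continues, the next multiplier is at most
$$\frac{r(\psi)-R}{K-\mathrm{cost}(\psi)}\le\lambda\Big(1-\frac{\gamma}{3nK}\Big).$$
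Rates are integers, so $\lambda\ge1/K$ inside the loop. The initial multiplier is at most the initial value of $\mathrm{rate}(\mathcal B)-R$, whose logarithm is polynomial in the input size. So there are polynomially many iterations. Each takes polynomial time, because $\lambda$ is computed afresh from a clustering. The guarantees on a returned clustering follow from Lemma 3.2 and from $K\le Q$.

It remains to show that the algorithm does not fail when some clustering $\mathcal A$ has rate at most $R$ and cost at most 1. Step 1 does not fail, since the nearest-center clustering minimizes cost. Fix an iteration and write $L=L_\lambda$. By the choice of $\lambda$,
$$L(\mathcal B)=R+\lambda K.\tag{3}$$

**Step 1: a permutation.** Let $A(v)\in\mathcal A$ and $B(v)\in\mathcal B$ be the clusters containing $v$. Let $o(v)$ and $u(v)$ be the distances from $v$ to their respective centers. Then $\|o\|_p\le1$ and $x:=\|u\|_p<\kappa$.

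Following [1], say that $B\in\mathcal B$ *captures* $A\in\mathcal A$ if $|A\cap B|>|A|/2$. Define a permutation $\pi$ on each $A$ as follows.

- If $B$ captures $A$, swap each point of $A\setminus B$ with a distinct point of $A\cap B$, and fix the other points.
- If $A$ is uncaptured, list its points so that each set $A\cap B$ is consecutive, and shift the list cyclically by $\lfloor|A|/2\rfloor$. Each such set has at most $\lfloor|A|/2\rfloor$ points, so every point leaves its set.

This permutation has two properties.

(i) If $B(v)$ does not capture $A(v)$, then $B(\pi v)\ne B(v)$.

(ii) If $B$ captures $A$ and $v\in A\setminus B$, then $B(\pi v)=B$.

Let $\ell(v)=o(v)+o(\pi v)+u(\pi v)$. Since $A(\pi v)=A(v)$, the triangle and Minkowski inequalities give
$$d(v,c_{B(\pi v)})\le\ell(v),\qquad\|\ell\|_p\le x+2.\tag{4}$$
Call a code *cheap* if every point $v$ is within distance $\max(u(v),\ell(v))$ of its codeword. A cheap code has cost at most $K+M$, and all its assignment distances are at most $\kappa+2$.

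**Step 2: an improving move.** Consider the following moves, each applied separately to the code $\mathcal B$. There are at most $3n$ of them.

1. For each uncaptured $A$: add $i_A$ and assign all of $A$ to it.
2. For each $B$: delete $i_B$. For every $A$ captured by $B$, add $i_A$ and assign all of $A$ to it. Assign each remaining point $v\in B$ to $i_{B(\pi v)}$, which is still present by (i).
3. For each $v$ such that $B(v)$ captures $A(v)$: assign $v$ to $i_{B(\pi v)}$.

Every resulting code is cheap. It is also a short $t$-extension of a base $O$, as follows. Suppose the move is of the second kind, and $B$ captures $A_1,\dots,A_m$ with $m\ge2$ and $|A_1|\ge\dots\ge|A_m|$. Then let $O$ be the codebook of $\mathcal B$ with $i_B$ replaced by $i_{A_1}$, let $S=(i_{A_2},\dots,i_{A_m})$, and let $t=|A_2|$. For any other move, let $O$ be the entire resulting codebook and let $t=0$.

Over all the moves, each $i_A$ is added once and each $i_B$ is deleted once. Each point $v$ is reassigned once to $i_{A(v)}$ and once to $i_{B(\pi v)}$. The price changes of the latter reassignments sum to zero, because $\pi$ is a permutation. So the changes in $r$ sum to
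$$\mathrm{rate}(\mathcal A)-\mathrm{rate}(\mathcal B)\le R-\mathrm{rate}(\mathcal B)=-\lambda(K-x^p).$$
By (4), the changes in cost sum to at most $1+(x+2)^p-2x^p$. The values of $\mathrm{new}(\cdot)$ sum to at most 1. Therefore, summing over the resulting codes $\psi^*$,
$$\sum_{\psi^*}\Big[L(\psi^*)+(3^p-1)\lambda\,\mathrm{new}(\psi^*)-L(\mathcal B)\Big]\le\lambda\big(3^p+(x+2)^p-x^p-K\big)\le-\lambda\gamma.$$
The last inequality holds because $(x+2)^p-x^p$ is nondecreasing in $x$, and so is at most $M-K$.

Fix a code $\psi^*$ whose term is at most $-\lambda\gamma/(3n)$, together with its $O$ and $t$. Let $\psi=\mathrm{Extend}(O,t,\lambda)$, with codebook $O+N$. By (3) and Lemma 3.1,
$$r(\psi^*)\le R+\lambda K,\qquad L(\psi)\le R+\lambda\Big(K-\frac\gamma{3n}\Big).\tag{5}$$
If $r(\psi)>R$, step (d) cannot fail. If $r(\psi)\le R$ and $\mathrm{cost}(\psi)\le3K$, step (c) returns, because $\psi$ is itself a hybrid of $O$ and $\psi$. We may therefore assume that $\mathrm{cost}(\psi)>3K$, and we show that step (c) returns in this case too.

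Put $a=a_t$ if $t\ge1$, and $a=0$ if $t=0$. Every codeword of $N$ has charge at most $a$.

**Step 3: the case $a>\lambda K$.** Here $t\ge1$, so the move is of the second kind with $m\ge2$. In $\psi^*$, replace all of $i_{A_1},\dots,i_{A_m}$ by the single codeword $(c_B,|A_1|)$, and assign their points to it. No point's price increases, and the charges drop by at least $a$. By (5), the resulting code has $r<R$. By (ii) and (4), it is cheap.

Its codebook is a base $O'$, and it is a short $0$-extension of $O'$. Thus $\mathrm{Extend}(O',0,\lambda)$ returns some $\psi'$. Our code is a hybrid of $O'$ and $\psi'$ with cost at most $K+M\le Q$, so step (c) returns.

**Step 4: the case $a\le\lambda K$.** If $t=0$, let $\chi=\psi^*$ and $O^+=O$. Otherwise, obtain $\chi$ from $\psi^*$ by replacing $i_{A_2},\dots,i_{A_m}$ with the single codeword $(c_B,t)$, and let $O^+=O+(c_B,t)$. As in Step 3, this increases neither a point's price nor the total charge, and the code remains cheap. So $\chi$ has codebook $O^+$, and
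$$r(\chi)\le R+\lambda K,\qquad\mathrm{cost}(\chi)\le K+M.$$

Give each codeword $i$ of $\psi$ a variable $z_i$. A vector $z\in\{0,1\}^{O+N}$ defines a hybrid of $O^+$ and $\psi$. It includes the codewords $i\in N$ with $z_i=1$. It assigns $v$ to $\psi(v)$ if $z_{\psi(v)}=1$, and to $\chi(v)$ otherwise. Both $r$ and the cost are affine in $z$, and we extend them to the cube. At $z=0$ they equal those of $\chi$. At $z=\mathbf 1$ the cost is $\mathrm{cost}(\psi)$, and by (5),
$$r(\mathbf 1)=r(\psi)+a\le R+\lambda K-\lambda\big(\mathrm{cost}(\psi)-K\big).$$
Let $\theta=2K/(\mathrm{cost}(\psi)-K)$, which lies in $(0,1)$. Then
$$r(\theta\mathbf 1)\le R+\lambda K-2\lambda K=R-\lambda K,$$
$$\mathrm{cost}(\theta\mathbf 1)\le(1-\theta)(K+M)+\theta K+2K\le3K+M.$$

Minimize $r$ over the cube subject to cost at most $3K+M$. This gives a vector with $r\le R-\lambda K$ and at most one fractional coordinate $z_i$. If there is none, it is a hybrid with $r\le R$ and cost at most $Q$.

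Otherwise, if $i\in N$, include $i$ and pay its charge in full. This adds at most $a\le\lambda K$, so $r\le R$ still holds. Give each point of $\psi^{-1}(i)$ its own variable, initially equal to $z_i$, and minimize $r$ over these variables under the same cost bound. At most one point $v$ remains fractional. Assign it to whichever of $\chi(v)$ and $\psi(v)$ has the lower price. This does not increase $r$. It adds at most $M$ to the cost, since both codewords are within distance $\kappa+2$ of $v$.

We obtain a hybrid with $r\le R$ and cost at most $3K+2M=Q$, so step (c) returns. ∎

### Proof of Theorem 3.4

Scale $g$ to be integer-valued, and let $W=n\max_s|g(s)|$. Every rate lies in $[-W,W]$. Try $D=1.01^j/(2Q)$ for $j=0,1,\dots$, up to the first value exceeding $n\max_{v,c}d^p(v,c)$. Skip $D$ if Algorithm 1 fails on $(W,D)$, since then no clustering has cost at most $D$.

For every other $D$, the algorithm succeeds at $R=W$ and fails at $R=-W-1$. Binary search, keeping one failing and one succeeding endpoint, finds an integer $R$ at which it succeeds while failing at $R-1$. Add the returned clustering to the list. By Theorem 3.3, $(R-1,D)$ is not achievable. So the rate of the added clustering is at most that of every clustering with cost at most $D$.

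Now let $\mathcal A$ be any clustering. If its cost is zero, the first value of $D$ gives a clustering of cost less than 1, hence of cost zero. Otherwise some value satisfies $\mathrm{cost}(\mathcal A)\le D\le1.01\,\mathrm{cost}(\mathcal A)$, and the cost ratio is at most $1.01(Q+0.1)$. We have $Q=29.5$ for $p=1$, $Q=246.3125$ for $p=2$, and $Q\le5.8(6p)^p$ for $p\ge3$. In each case the ratio is at most $\Gamma_p$.

For entropy, use the objective of Proposition B.1. Given $P$, return the cheapest listed clustering with $H\le\ln P$. This condition is equivalent to $\prod_C|C|^{|C|}\ge(n/P)^n$, which can be tested exactly. ∎

### Proof of Theorem 3.5

We use the routing argument of [5, 16]. In each listed clustering $\mathcal C$, move every cluster from its center $c$ to the point $\tau(c)\in T$ nearest to $c$. Then merge clusters that have the same center. The result $\mathcal C'$ has at most $k$ clusters. A concave function with $g(0)=0$ is subadditive, so neither the rate nor the entropy increases. For a point $v$ with former center $c$,
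$$d(v,\tau(c))\le d(v,c)+d(c,T)\le2d(v,c)+d(v,T).$$
Let $\mathcal A$ have at most $k$ clusters, so that $\sum_vd^p(v,T)\le\alpha\,\mathrm{cost}(\mathcal A)$. If $\mathcal C$ is the listed clustering that approximates $\mathcal A$, Minkowski's inequality gives
$$\mathrm{cost}(\mathcal C')^{1/p}\le\big(2\Gamma_p^{1/p}+\alpha^{1/p}\big)\,\mathrm{cost}(\mathcal A)^{1/p}.\qquad∎$$

### Proof of Theorem 3.6

**(a)** Petrank [22] proved the following for some constants $\Delta\ge3$ and $\beta>0$. Given triples on $n$ elements, each element lying in at most $\Delta$ triples, it is NP-hard to distinguish two cases:

- some family of disjoint triples covers all the elements;
- every family of disjoint triples misses at least $\beta n$ elements.

Let $X$ be the elements and $F$ the triples. Let $d$ be the distance in the incidence graph, truncated at $n$, and set $P=n/3$. The constraint $H\le\ln P$ becomes
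$$\sum_C|C|\ln(|C|/3)\ge0.\tag{6}$$
In the first case there is a feasible clustering of cost $n$.

Consider any feasible clustering. Define the integers $\xi(C)=\sum_{v\in C}(d(v,c_C)-1)\ge0$ and $E=\sum_C\xi(C)$. The cost is at least $n+E$.

Suppose $\xi(C)\ge1$. Then $|C|\le3+\xi(C)\le4\xi(C)$. At most $\Delta^j$ elements are at distance $j$ from a center, so $\sum_{v\in C}(2\Delta)^{-d(v,c_C)}\le1$. The inequality of arithmetic and geometric means gives
$$|C|\ln|C|\le\ln(2\Delta)\sum_{v\in C}d(v,c_C)\le5\,\xi(C)\ln(2\Delta).$$

A cluster with $\xi(C)=0$ is contained in a triple. Let $m$ be the number of points in such clusters of size 1 or 2. Each of these points contributes at most $-\ln(3/2)$ to (6), and such clusters of size 3 contribute zero. Hence $m\le13E\ln(2\Delta)$.

The clusters with $\xi(C)=0$ and size 3 are disjoint triples, and they miss at most $m+4E$ elements. In the second case, therefore, the cost is at least
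$$n\Big(1+\frac{\beta}{4+13\ln(2\Delta)}\Big).$$

**(b)** In minimum entropy set cover, each element is assigned to a given set that contains it, so as to minimize the entropy of the resulting partition. It is NP-hard to approximate within an additive $1-\varepsilon$ nats [7].

Let $X$ be the elements and $F$ the sets. Put an element at distance 1 from the sets that contain it and at distance 3 from the other sets. Put all other distinct pairs at distance 2. This is a metric. A clustering has cost at most $D=n$ exactly when every element is assigned to a set that contains it. Merging clusters with the same center does not increase entropy, so the claim follows. ∎

### Proof of Theorem 3.7

We prove the bound with $2\varepsilon$ in place of $\varepsilon$. If $\ln n+6>\varepsilon n$, then $n$ is bounded by a constant, and we try all partitions with their best centers. Otherwise, use the table $g$ of Proposition B.1, without rescaling it or the distortions.

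Let $\mathcal A$ have minimum entropy subject to cost at most $D$. Call its clusters with more than $\varepsilon n$ points *large*, and the others *small*. Guess the list $G$ of codewords $i_A$ of the large clusters. It has fewer than $1/\varepsilon$ members, and its labels sum to at most $n$. Also guess an integer $\rho$ with
$$\mathrm{rate}(\mathcal A)+n+1\le\rho\le\mathrm{rate}(\mathcal A)+n+2.$$
There are polynomially many guesses. We try them all and return the output of least entropy. Put $D'=D+\frac12$.

We maintain a code $\varphi$ with cost at most $D$ and codebook $G+O$, where $\sum_{i\in O}a_i\le n$. Initially, $O$ and the assignment come from the nearest-center clustering. The bound on the charges holds because $a_t\le t$.

If $r(\varphi)\le\rho+1$, output $\varphi$. Otherwise set
$$\lambda=\frac{r(\varphi)-\rho}{D'-\mathrm{cost}(\varphi)},\qquad\text{so that}\qquad L_\lambda(\varphi)=\rho+\lambda D'.$$
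Let $\psi$ minimize $L_\lambda$ among codes whose codebook is $G+O$ plus at most one codeword with label at most $\varepsilon n$. We find it by enumeration, since for a fixed codebook the points choose their codewords independently.

**Progress.** For a correct guess, consider one move for each $A\in\mathcal A$: assign all of $A$ to $i_A$, adding this codeword if $A$ is small. The changes in $r$ sum to
$$\mathrm{rate}(\mathcal A)-r(\varphi)+\sum_{i\in O}a_i\le\rho-1-r(\varphi).$$
The changes in cost sum to at most $D'-\mathrm{cost}(\varphi)$. So the changes in $L_\lambda$ sum to at most $-1$. There are at most $n$ moves, and therefore
$$L_\lambda(\psi)\le\rho+\lambda D'-1/n.\tag{7}$$
We abandon any guess for which (7) fails.

**The case $\mathrm{cost}(\psi)\le D$.** Outside $G$, delete the unused codewords, and relabel each remaining codeword by its number of points. By (1), this does not increase $r$. It restores the bound on the charges. Take the result as the new $\varphi$, and let $r'$ be its value of $r$. If the algorithm continues, (7) shows that the next multiplier is at most
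$$\lambda\cdot\frac{r'-\rho}{r'-\rho+1/n}.$$
Every maintained code has $r=O(n\log n)$. So $\lambda$ shrinks by a factor $1-\Omega(1/(n^2\log n))$ in each iteration, while staying between $1/D'$ and $O(n\log n)$. The number of iterations is polynomial.

**The case $\mathrm{cost}(\psi)\ge D+1$.** Choose $\theta\in(0,1)$ with $(1-\theta)\,\mathrm{cost}(\varphi)+\theta\,\mathrm{cost}(\psi)=D'$. Both codes have $L_\lambda\le\rho+\lambda D'$, so $(1-\theta)r(\varphi)+\theta r(\psi)\le\rho$.

Use the codebook of $\psi$, and split each point $v$ between $\varphi(v)$ and $\psi(v)$ in proportions $1-\theta$ and $\theta$. The added codeword has charge at most $\varepsilon n$, so this fractional code has cost $D'$ and $r\le\rho+\varepsilon n$. Now minimize $r$ over the individual proportions, subject to cost at most $D'$. At most one point remains split, and we assign it to the option with lower distortion. The cost is then an integer at most $D'$, hence at most $D$. The value of $r$ grows by at most $\ln n+3$. Output this code.

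Every output has cost at most $D$. For a correct guess, the clustering $\mathcal C$ of the output has rate at most $\rho+\varepsilon n+\ln n+3$. By Proposition B.1(i),
$$nH(\mathcal C)\le nH(\mathcal A)+n+\varepsilon n+\ln n+6\le n\big(H(\mathcal A)+1+2\varepsilon\big).\qquad∎$$

## B Analyzing Rate Objectives

The number of clusters is a concave rate objective, with $g(s)=1$ for $s\ge1$. Our setting therefore contains $k$-median and $k$-means. For an integer $q\ge2$, the table $g(s)=-s^q$ orders clusterings exactly as the Rényi entropy of order $q$ does. Shannon entropy requires a short argument about precision.

**Proposition B.1.** In time polynomial in $n$, we can compute a concave rate objective such that:

(i) $|\mathrm{rate}(\mathcal C)-nH(\mathcal C)|\le n^{-n}/10$ for every clustering $\mathcal C$;

(ii) $\mathrm{rate}(\mathcal C)\le\mathrm{rate}(\mathcal A)$ implies $H(\mathcal C)\le H(\mathcal A)$;

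(iii) $a_t\le t$ and $-2\le b_t\le\ln n+1$ for all $t$.

*Proof.* Let $g_0(s)=s\ln(n/s)$ with $g_0(0)=0$, and let $\eta=n^{-n-1}/10$. Set $g(0)=0$. For $s\ge1$, let $g(s)$ be a dyadic rational within $\eta$ of $g_0(s)$, which needs $O(n\log n)$ bits. The function $g_0(s)+s^2/(2n)$ is concave on $[0,n]$, so the second differences of $g_0$ are at most $-1/n$. Rounding changes them by at most $4\eta<1/n$. Hence $g$ is concave.

A clustering has at most $n$ clusters, which gives (i).

For (ii), write $nH(\mathcal C)=n\ln n-\ln\prod_C|C|^{|C|}$. The product is an integer between 1 and $n^n$. Distinct values of $nH$ therefore differ by at least $n^{-n}$, and (i) shows that the rate preserves their order.

For (iii), the increments of $g_0$ decrease from $\ln n$ to $-(n-1)\ln\frac n{n-1}\ge-1$, and rounding changes them by at most $2\eta$. We have $a_1=0$. For $t\ge2$, we have $a_t=t\,g(t-1)-(t-1)g(t)$, which is within $2n\eta<\frac12$ of
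$$t(t-1)\ln\frac t{t-1}\le\sqrt{t(t-1)}\le t-\tfrac12 .$$
Here the first inequality holds because the logarithmic mean of $t-1$ and $t$ is at least their geometric mean. ∎
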